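\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\WLAR}{\mathrm{WLAR}}

\title{A Short Proof of the Uniform Rates for Nonseparable Triangular Equations with Mismeasured Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I give a short, elementary proof of the uniform convergence rates in \citet[Theorem 4]{wu} for the structural derivative and the weighted local average response in a nonseparable triangular model with a mismeasured instrument. The estimators are unchanged. An exact three-term identity replaces the linearization of the deconvolution estimator, and one pointwise inequality replaces the functional expansions of the plug-in step. The original statement needs two repairs. It omits the bias from smoothing the correctly measured variables, and I show by example that both of its bounds are false without this term. Its rank condition cannot hold on the boundary of the support, so I restate it in terms of the structural derivatives. That condition is used only to obtain the stated power of the trimming threshold.
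\end{abstract}

\section{Introduction}

This paper revisits the estimation of marginal effects in the triangular model
\[
Y=m(X,\epsilon),\qquad X=h(W^*,\eta),
\]
where the instrument $W^*$ is independent of $(\epsilon,\eta)$ but is seen only through two noisy measurements $W_1,W_2$. In the leading example of \citet{wu}, $Y$ is a budget share, $X$ is log total expenditure, and $W^*$ is income. There are two targets. The structural derivative $\rho(y,x)$ is $\partial m/\partial x$ at $x$ and at the value $m^{-1}(y,x)$ of $\epsilon$ that produces the outcome $y$. The $\WLAR$ is a weighted version of the local average response of \citet{am}. Wu estimates both by plugging in a deconvolution estimator of the density of $(Y,X,W^*)$. The main result there, Theorem 4, asserts that
\begin{align}
\sup_{\St_{\tau_n}}|\hat\rho-\rho|&=O_p\Big(\tilde\epsilon_{n,0,0,1}+\frac{\epsilon_{n,1}+\tilde\epsilon_{n,1,0,0}}{\tau_n^2}\Big),\label{wu1}\\
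\sup_x|\widehat{\WLAR}(x)-\WLAR(x)|&=O_p\big(\epsilon_{n,1}+\tilde\epsilon_{n,0,0,1}+\tilde\epsilon_{n,1,0,0}\big).\label{wu2}
\end{align}
The set $\St_{\tau_n}$ trims small denominators at level $\tau_n$. The term $\epsilon_{n,1}$ bounds the bias from smoothing in the instrument, and the terms $\tilde\epsilon$ bound sampling errors.

Wu's proof linearizes twice. It first expands the density estimator, which leads to nine covariance terms and seven remainders. It then expands the plug-in functionals through a chain of eight lemmas. I avoid both expansions, using three observations.

First, estimating the law of the measurement error only multiplies the Fourier transform of the estimator by a scalar function of the frequency. The error therefore splits exactly into three terms, and first moments suffice to bound the random ones. Second, every function that enters $\hat\rho$ is a derivative of one function, or a limit of such a derivative, so one calculation covers them all. Third, $\hat\rho$ is a rational expression in these functions. Its error follows from the exact formula for a difference of quotients, and the $\WLAR$ is an average of $\rho$ along conditional quantiles. The only probabilistic tools are Markov's inequality and the variance of a sample mean.

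The theorem cannot be proved exactly as printed, and my statement differs in two ways.
\begin{enumerate}
\item The estimator also smooths in $y$ and $x$. This creates a bias $d_n$ that must be added to $\epsilon_{n,1}$. Appendix C shows that \eqref{wu1} and \eqref{wu2} are both false without it. When $d_n=O(\epsilon_{n,1})$, I recover both bounds as they stand.
\item No distribution satisfies Wu's rank condition together with the other assumptions (see Section \ref{sec:model}). I state monotonicity and relevance as bounds on the derivatives of $m$ and $h$. This is needed only for the exponent $2$ in \eqref{wu1}. Without it I obtain the exponent $12$, which still gives the rate for fixed trimming, uniform consistency, and the $\WLAR$ rate.
\end{enumerate}
As in Wu's lemmas, which concern small perturbations of the density, the bound for $\hat\rho$ is asserted for those $\tau_n$ for which it tends to zero.

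The closest earlier work is the line of analysis that Wu follows, due to \citet{s04b}, \citet{swc} and \citet{ssw}. I know of no other proof of Wu's theorem. The deconvolution formula comes from \citet{kot}, \citet{lv} and \citet{s04a}. For the marginal density of a mismeasured variable, rates are given by \citet{lv}, \citet{ck} and \citet{ko}. I take from that literature the idea of controlling the estimated characteristic function through its logarithm. The centered average that I use for this purpose is the linear moment restriction of \citet{ksu}. Bounding a kernel average uniformly through its Fourier representation goes back to \citet{parzen} and is also used by Wu.

The formula for $\rho$ is that of \citet{chesher}, written with distribution functions. Wu reaches it through the auxiliary variable of \citet{matzkin}, while I differentiate the control-variable identity of \citet{in} directly. \citet{sunada} estimates the same expression when the instrument is observed and the outcome equation is separable.

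Section 2 states the model and Section 3 identifies the targets. Section 4 defines the estimators and states the rates, and Section 5 concludes. Appendices A and B prove the rates, and Appendix C gives the counterexample.

\section{The Model}\label{sec:model}

The data are $n$ independent copies of $(Y,X,W_1,W_2)$. Subscripts $y,x,w,\epsilon,\eta$ denote partial derivatives, and $\|\cdot\|$ is the supremum norm. I write $u\lesssim v$ if $u\le Cv$ for all large $n$, with $C$ independent of $n$, of the trimming level and of the point of evaluation. If also $v\lesssim u$, I write $u\asymp v$. As in \citet{wu}, the inverse $m^{-1}(y,x)$ that defines $\rho$ is taken to exist on the support of $(Y,X)$.

\begin{assumption}\label{a:model}
The functions $m$ and $h$ are $C^1$ and strictly increasing in their second arguments, and $W^*$ is independent of $(\epsilon,\eta)$.
\end{assumption}

\begin{assumption}\label{a:meas}
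$W_j=W^*+U_j$ for $j=1,2$, where $E[U_1\mid W^*,U_2]=0$ and $U_2$ is independent of $(Y,X,W^*)$. Also $EW_1^2<\infty$, $E|W_2|<\infty$, and $\phi_2(t)=Ee^{itW_2}$ has no real zeros.
\end{assumption}

\begin{assumption}\label{a:dens}
$(Y,X,W^*)$ has a compactly supported density $f\in C^2(\R^3)$.
\end{assumption}

These three conditions are among Wu's hypotheses. Let $p(x,w)$, $q(w)$ and $f_X(x)$ be the densities of $(X,W^*)$, $W^*$ and $X$, and put
\[
A=\int_{-\infty}^y f(s,x,w)\,ds,\qquad B=\int_{-\infty}^x p(s,w)\,ds,\qquad F=\frac Ap,\qquad V=\frac Bq .
\]
Thus $F$ is the distribution function of $Y$ given $(X,W^*)$, and $V$ is that of $X$ given $W^*$. Let $Q(\delta,x,w)$ be the $\delta$-quantile of $F(\cdot,x,w)$. The trimmed set is
\[
\St_\tau=\{(y,x,w): f(y,x,w)>\tau,\ |V_w(x,w)|>\tau\},\qquad 0<\tau\le1 .
\]

Wu's Assumption 7 requires $V_w\ne0$ on the whole support of $(X,W^*)$, with the stated aim of making $h_w$ nonzero there. This contradicts Assumption \ref{a:dens}. If $q(w)>0$ and $x$ is the largest point in the support of $p(\cdot,w)$, then $V(x,\cdot)$ attains its maximum $1$ at $w$, so $V_w(x,w)=0$. I use the following version instead.

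\begin{assumption}\label{a:rank}
The derivatives $m_\epsilon$, $h_\eta$ and $|h_w|$ are bounded away from zero and infinity on the support of $(\epsilon,\eta,W^*)$.
\end{assumption}

For bounded $(\epsilon,\eta)$, this says only that the three derivatives have no zeros on the support. For $m_\epsilon$ and $h_\eta$ it asks somewhat more than strict monotonicity.

\section{Identification}

\subsection{The targets as functionals of the joint density}

Define
\[
N^z=pF_z=A_z-Fp_z\quad(z=x,w),\qquad M=qV_w=B_w-Vq_w,\qquad \kappa=\frac pM=\frac{V_x}{V_w}.
\]

\begin{lemma}\label{l:id}
Under Assumptions \ref{a:model} and \ref{a:dens}, every point with $f>0$ is the image of a point in the support of $(\epsilon,\eta,W^*)$ under
\[
\Phi(\bar\epsilon,\bar\eta,w)=\big(m(h(w,\bar\eta),\bar\epsilon),\,h(w,\bar\eta),\,w\big).
\]
If also $V_w\neq0$ at that point, then $\kappa=-1/h_w$ and
\begin{equation}\label{rho}
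\rho=\frac{\kappa F_w-F_x}{F_y}=\frac{\kappa N^w-N^x}{f}.
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity and independence give, almost surely in the conditioning variables,
\begin{equation}\label{cv}
V(h(w,\bar\eta),w)=P(\eta\le\bar\eta),\qquad F(\Phi(\bar\epsilon,\bar\eta,w))=P(\epsilon\le\bar\epsilon\mid\eta=\bar\eta).
\end{equation}
By continuity, the first identity holds whenever $q(w)>0$. If $f(y,x,w)>0$, then $0<V(x,w)<1$, so the intermediate value theorem gives $\bar\eta$ with $h(w,\bar\eta)=x$. Take $\bar\epsilon=m^{-1}(y,x)$. The map $\Phi$ is continuous and injective, hence open, so every neighborhood of $(\bar\epsilon,\bar\eta,w)$ has positive probability.

For the same reason, the open set $\{(\bar\eta,w):p(h(w,\bar\eta),w)>0\}$ lies in the support of the product law of $(\eta,W^*)$. Both left-hand sides in \eqref{cv} are continuous on this set, and so they are free of $w$ throughout it. Differentiating in $w$ gives
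\[
V_xh_w+V_w=0,\qquad (F_ym_x+F_x)h_w+F_w=0 .
\]
Solving for $h_w$ and $m_x$ proves the lemma.
\end{proof}

Wu's weight equals $\tilde\omega(X,W^*)$ when $\epsilon$ lies between its conditional quantiles of orders $\delta_l$ and $\delta_u$ given $(X,W^*)$, and is zero otherwise. By monotonicity, this is the event that $Y$ lies between its own conditional quantiles of those orders. Hence
\begin{equation}\label{wlar}
\WLAR(x)=\int\tilde\omega(x,w)\,\frac{p(x,w)}{f_X(x)}\int_{\delta_l}^{\delta_u}\rho\big(Q(\delta,x,w),x\big)\,d\delta\,dw .
\end{equation}

\subsection{The joint density}

Let $\phi_*(t)=Ee^{itW^*}$, which has no zeros because $\phi_2=\phi_*\,Ee^{itU_2}$. Put $\ell=\phi_*'/\phi_*$. For any bounded $L=L(Y,X)$, Assumption \ref{a:meas} gives
\begin{equation}\label{kot}
E[iW_1e^{itW_2}]=E[iW^*e^{itW^*}]\,Ee^{itU_2}=\ell(t)\phi_2(t),\qquad
E[Le^{itW^*}]=\frac{\phi_*(t)}{\phi_2(t)}E[Le^{itW_2}].
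\end{equation}
The first equation determines $\phi_*(t)=\exp\int_0^t\ell$, and the second then determines $f$.

\section{Estimation}

\subsection{The Estimator}

For a function $g$, let $\phi_g$ be its Fourier transform.

\begin{assumption}\label{a:ker}
The kernels $K,G_Y,G_X$ are real, symmetric and integrable. Their Fourier transforms vanish outside $[-1,1]$ and equal $1$ on $[-\xi_K,\xi_K]$, $[-\xi_Y,\xi_Y]$ and $[-\xi_X,\xi_X]$ respectively, where $\xi_K,\xi_Y,\xi_X>0$.
\end{assumption}

These are the flat-top kernels of \citet{pr}. Write $\tilde G(u)=\int_{-\infty}^uG$. Let $T,a,b$ be the reciprocals of the bandwidths for $w,y,x$, which Wu calls $h_1,h_{2,1},h_{2,2}$. With $\hat E$ denoting the sample mean, set
\[
\hat\phi_2(t)=\hat Ee^{itW_2},\qquad \hat\phi_*(t)=\exp\int_0^t\frac{\hat E[iW_1e^{isW_2}]}{\hat\phi_2(s)}\,ds .
\]
I work with $H(y,x,w)=\int_{-\infty}^xA(y,s,w)\,ds$ and its estimator
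\begin{equation}\label{Hhat}
\hat H=\frac1{2\pi}\int e^{-itw}\phi_K(t/T)\,\frac{\hat\phi_*(t)}{\hat\phi_2(t)}\,
\hat E\Big[\tilde G_Y\big(a(y-Y)\big)\tilde G_X\big(b(x-X)\big)e^{itW_2}\Big]dt .
\end{equation}
Then $\hat f=\hat H_{yx}$ is Wu's density estimator, and its integrals are
\[
\hat A=\hat H_x,\qquad \hat p=\hat H_x|_{y=\infty},\qquad \hat B=\hat H|_{y=\infty},\qquad \hat q=\hat H|_{y=x=\infty}.
\]
Evaluating the Fourier transform at $t=0$ shows that $\hat f_X=\int\hat p\,dw$ is the ordinary kernel estimator $\hat E[bG_X(b(x-X))]$.

All other quantities are estimated by substitution. In particular, $\hat\rho(y,x,w)$ is the sample version of \eqref{rho}, $\hat Q$ solves $\hat F(\hat Q,x,w)=\delta$, and $\widehat{\WLAR}$ is the sample version of \eqref{wlar}. Wu writes the integrand of the latter as $\hat Q_x-\hat\kappa\hat Q_w$, which equals $\hat\rho(\hat Q,x,w)$ by implicit differentiation. The proofs show that the estimators are well defined with probability tending to one.

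The weight serves to keep the denominators away from zero, as in Section 4.1 and Appendix A of \citet{wu}.

\begin{assumption}\label{a:weight}
The function $\tilde\omega$ is bounded with compact support, and $0<\delta_l<\delta_u<1$. For some fixed $\tau>0$, $(Q(\delta,x,w),x,w)\in\St_\tau$ whenever $\tilde\omega(x,w)\ne0$ and $\delta\in[\delta_l,\delta_u]$.
\end{assumption}

Both $\WLAR(x)$ and its estimator are zero when $\tilde\omega(x,\cdot)=0$.

\subsection{The Asymptotic Properties of the Estimator}

Call $\psi$ an \emph{envelope} if $\psi(t)=(1+|t|)^\gamma\exp(\alpha|t|^\beta)$ with $\gamma\in\R$ and $\alpha\le0\le\beta$.

\begin{assumption}\label{a:smooth}
There are envelopes $\psi_Y,\psi_X,\psi_W,\psi_2$ and a constant $\gamma_*\ge0$ such that $\psi_Y$, $\psi_X$ and $(1+|t|)\psi_W(t)$ are integrable, and
\begin{gather*}
|\phi_g(s_1,s_2,t)|\lesssim\psi_Y(s_1)\psi_X(s_2)\psi_W(t)\quad\text{for }g\in\{f,f_y,f_x\},\\
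|\phi_2(t)|\gtrsim\psi_2(t),\qquad |\ell(t)|\lesssim(1+|t|)^{\gamma_*}.
\end{gather*}
\end{assumption}

\begin{assumption}\label{a:band}
$T,a,b\to\infty$, with $T^{1+\gamma_*}/\psi_2(T)\lesssim n^{1/4}$ and $ab^2\lesssim n^{1/4}$.
\end{assumption}

Assumption \ref{a:smooth} follows from Wu's Assumptions 11 and 13, where I take $\alpha<0$ when $\beta>0$ so that the bounds decay. Assumption \ref{a:band} follows from Wu's Assumption 15. That condition gives $a,b\lesssim n^{1/12}$, and it makes $T^{1+\gamma_*}/\psi_2(T)$ of order $o(n^{1/4})$ for polynomial $\psi_2$ and $n^{o(1)}$ otherwise.

Define
\begin{gather*}
\epsilon_{n,l}=T^{1+l}\psi_W(\xi_KT),\qquad d_n=a\,\psi_Y(\xi_Ya)+b\,\psi_X(\xi_Xb),\\
v_{jkl}=n^{-1/2}\big(T^{1+\gamma_*}+a^{j\vee1}b^{k\vee1}\big)\,T^{1+l}\,\frac{\psi_W(T)}{\psi_2(T)} .
\end{gather*}
Up to constants, $\epsilon_{n,l}$ is Wu's bias bound. Wu's $\tilde\epsilon_{n,l,j-1,k-1}$ is $v_{jkl}$ up to constants, except that it drops the exponential factor of $\psi_W(T)$ when $\psi_W$ and $\psi_2$ have different exponents $\beta$. In either case $v_{jkl}\lesssim\tilde\epsilon_{n,l,j-1,k-1}$.

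\begin{theorem}\label{t:H}
Let Assumptions \ref{a:meas}, \ref{a:dens}, \ref{a:ker}, \ref{a:smooth} and \ref{a:band} hold. Let $D=\partial_y^j\partial_x^k\partial_w^l$ with $j,k\in\{0,1,2\}$, $j+k\le3$ and $l\in\{0,1\}$. Then
\[
\|D\hat H-DH\|=O_p(\epsilon_{n,l}+d_n+v_{jkl}),\qquad \|\hat f_X-f_X\|=O_p(d_n+v_{010}).
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

For $j,k\ge1$ this gives the rate in Wu's Corollary 1, with $d_n$ added. The cases $j=0$ and $k=0$ handle the integrals of $\hat f$ over half-lines.

Assumption \ref{a:band} gives $T^{1+\gamma_*}+ab^2\lesssim n^{1/4}$ and $1/\psi_2(T)=o(n^{1/4})$. Since $\psi_W$ is eventually decreasing,
\begin{equation}\label{dom}
v_{jkl}=o\big(T^{1+l}\psi_W(T)\big)=o(\epsilon_{n,l})\qquad\text{for }j\le1 .
\end{equation}
The sampling terms can therefore be left out of the main result.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:model}--\ref{a:band} hold. Then $r_n=\epsilon_{n,1}+d_n\to0$, and the following statements hold.

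\noindent(i) If $\tau_n\in(0,1]$ and $r_n/\tau_n^2\to0$, then
\[
\sup_{(y,x,w)\in\St_{\tau_n}}|\hat\rho(y,x,w)-\rho(y,x)|=O_p(r_n/\tau_n^2).
\]
In particular, the supremum is $o_p(1)$ for some sequence $\tau_n\to0$.

\noindent(ii) $\sup_x|\widehat{\WLAR}(x)-\WLAR(x)|=O_p(r_n)$.

\noindent Without Assumption \ref{a:rank}, part (ii) is unchanged, and part (i) holds with $\tau_n^{12}$ in place of $\tau_n^2$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

Because the terms $\tilde\epsilon$ are nonnegative, Theorem \ref{t:main} implies \eqref{wu1} and \eqref{wu2} with $\epsilon_{n,1}+d_n$ in place of $\epsilon_{n,1}$. It does not use Wu's Assumption 8, moments of $W_1$ beyond the second, or the condition $E|W_1W_2|<\infty$.

\section{Conclusion}

The uniform rates for both estimators follow from the identity \eqref{split} below and the pointwise inequality of Lemma \ref{l:pert}, once the bias from smoothing $(Y,X)$ is included. By \eqref{dom}, the bias bound dominates the sampling error at every admissible bandwidth. I have not treated Wu's asymptotic normality results, and I do not claim the exponent $2$ in Theorem \ref{t:main}(i) when Assumption \ref{a:rank} fails.

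\section{Appendix}

\subsection{Appendix A: Useful Lemmas}

The first two lemmas are deterministic and concern the plug-in step. At points with $f>0$ and $V_w\ne0$, put
\[
\bar\kappa=1+|\kappa|,\qquad \sigma=\min\{f,\sqrt{pq}\}/\bar\kappa .
\]

\begin{lemma}\label{l:dens}
Under Assumptions \ref{a:model} and \ref{a:dens}, for $z=x,w$,
\begin{equation}\label{ineq}
f^2\lesssim p,\qquad p^2\lesssim\min\{q,f_X\},\qquad |A_z|+|p_z|\lesssim\sqrt p,\qquad |q_w|\lesssim\sqrt q .
\end{equation}
Moreover $\sigma\gtrsim\tau^6$ on $\St_\tau$, and $\sigma\gtrsim\tau$ there if Assumption \ref{a:rank} holds.
\end{lemma}

\begin{proof}
A nonnegative, compactly supported $u\in C^2(\R)$ satisfies
\[
u^2\le2\|u'\|\int u,\qquad (u')^2\le2\|u''\|\,u .
\]
The first inequality comes from integrating $(u^2)'$. The second \citep{glaeser} holds because the quadratic $u+su'+s^2\|u''\|/2$ is nonnegative for all $s$. Apply the first to $f$ and $p$, and the second to $A\le p$, $p$ and $q$, one variable at a time. This gives \eqref{ineq}. On $\St_\tau$ it follows that $\sqrt{pq}\gtrsim\tau^3$ and $|\kappa|=p/(q|V_w|)\lesssim1/(p\tau)\lesssim\tau^{-3}$. Hence $\sigma\gtrsim\tau^6$.

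Under Assumption \ref{a:rank}, $\kappa=-1/h_w$ is bounded, so it suffices to prove $f^2\lesssim pq$. By a change of variables, $(\epsilon,\eta,W^*)$ and $(\eta,W^*)$ have the continuous densities $(f\circ\Phi)\,m_\epsilon h_\eta$ and $p(h(w,\bar\eta),w)\,h_\eta$. By independence, their ratios to $q(w)$ are free of $w$ on $\{q>0\}$. Fix $w_0$ with $q_0=q(w_0)>0$. Write a point with $f>0$ as $\Phi(\bar\epsilon,\bar\eta,w)$ by Lemma \ref{l:id}, and let $f_0,p_0$ be the values of $f,p$ at $\Phi(\bar\epsilon,\bar\eta,w_0)$. Both arguments of $\Phi$ lie in the support, so $f/q\asymp f_0/q_0$ and $p/q\asymp p_0/q_0$. Thus $f^2/(pq)\asymp f_0^2/(p_0q_0)\lesssim1$ by \eqref{ineq}.
\end{proof}

Write $\Delta u=\hat u-u$. Let $\zeta$ be the largest of the norms $\|\Delta u\|$ for
\[
u\in\{f,\ A,\ A_x,\ A_w,\ p,\ p_x,\ p_w,\ B,\ B_w,\ q,\ q_w,\ f_X\}.
\]

\begin{lemma}\label{l:pert}
Under Assumptions \ref{a:model} and \ref{a:dens}, there is $c>0$ such that $|\hat\rho-\rho|\lesssim\zeta/\sigma^2$ at every point where $\zeta\le c\sigma^2$.
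\end{lemma}

\begin{proof}
The densities are bounded, so $\sigma^2\lesssim\min\{f,p,q\}$. For small $c$, each of $\hat f,\hat p,\hat q$ is therefore at least half its target. The identities
\[
\hat p\,\Delta F=\Delta A-F\Delta p,\qquad \Delta N^z=\Delta A_z-\hat F\Delta p_z-p_z\Delta F
\]
and \eqref{ineq} give $|\Delta F|\lesssim\zeta/p\lesssim1$ and $|\Delta N^z|\lesssim\zeta/\sqrt p$. The same computation with $B,q,V$ in place of $A,p,F$ gives $|\Delta M|\lesssim\zeta/\sqrt q$.

Since $|M|\ge p/\bar\kappa$, it follows that $|\Delta M/M|\lesssim\zeta/\sigma^2$, so $|\hat M|\ge|M|/2$ for small $c$. The identity $\hat M\Delta\kappa=\Delta p-\kappa\Delta M$ now gives
\[
|\Delta\kappa|\lesssim\frac{\zeta\bar\kappa^2}{p\sqrt q}\lesssim\frac{\zeta}{\sigma^2}\lesssim1 .
\]
Finally, \eqref{rho} yields
\[
\hat f\,\Delta\rho=\hat\kappa\,\Delta N^w-\Delta N^x+N^w\Delta\kappa-\rho\,\Delta f .
\]
Here $|N^z|\lesssim\sqrt p$ by \eqref{ineq}, and so $|\rho|\lesssim\bar\kappa/f$. Therefore
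\[
|\Delta\rho|\lesssim\frac\zeta f\Big(\frac{\bar\kappa}{\sqrt p}+\frac{\bar\kappa^2}{\sqrt{pq}}+\frac{\bar\kappa}f\Big)\lesssim\frac\zeta{\sigma^2}.\qedhere
\]
\end{proof}

The deconvolution step uses two facts about envelopes. If $\psi$ is an integrable envelope, then $t^{1+c}\psi(t)$ is eventually decreasing for some $c>0$, so
\begin{equation}\label{tail}
\int_t^\infty\psi\lesssim t\psi(t)\to0\qquad(t\to\infty).
\end{equation}
Next, Assumption \ref{a:smooth} with $s_1=s_2=0$ gives $\psi_2\lesssim|\phi_2|\le|\phi_*|\lesssim\min\{1,\psi_W\}$. The continuous functions $1/\psi_2$ and $\psi_W/\psi_2$ are thus bounded away from zero. Both are eventually monotone, so
\begin{equation}\label{mono}
\frac1{\psi_2(s)}\lesssim\frac1{\psi_2(t)},\qquad \frac{\psi_W(s)}{\psi_2(s)}\lesssim\frac{\psi_W(t)}{\psi_2(t)}\qquad(|s|\le|t|).
\end{equation}

The whole effect of estimating the law of the measurement error is carried by the multiplier
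\[
\Lambda=\frac{\hat\phi_*/\hat\phi_2}{\phi_*/\phi_2}.
\]

\begin{lemma}\label{l:mult}
Under the assumptions of Theorem \ref{t:H}, there are events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ such that, for $|t|\le T$,
\[
|\Lambda(t)|\lesssim1\ \text{ on }\mathcal E_n,\qquad E\big[1_{\mathcal E_n}|\Lambda(t)-1|\big]\lesssim n^{-1/2}\,T^{1+\gamma_*}/\psi_2(t).
\]
\end{lemma}

\begin{proof}
Let $\Gamma(t)=\hat E[(iW_1-\ell(t))e^{itW_2}]$. The definition of $\hat\phi_*$ gives
\begin{equation}\label{Lambda}
\Lambda(t)=\frac{\phi_2(t)}{\hat\phi_2(t)}\exp\int_0^t\frac{\Gamma(s)}{\hat\phi_2(s)}\,ds .
\end{equation}
By \eqref{kot}, $\Gamma(s)$ is a centered sample mean, so $E|\Gamma(s)|\lesssim n^{-1/2}T^{\gamma_*}$ for $|s|\le T$. By \eqref{mono}, the variable $Z(t)=\int_{|s|\le|t|}|\Gamma/\phi_2|\,ds$ then satisfies
\[
EZ(t)\lesssim n^{-1/2}\,T^{1+\gamma_*}/\psi_2(t).
\]
Let $\mathcal E_n$ be the event that $Z(T)\le1$ and $|\hat\phi_2/\phi_2-1|\le1/2$ on $[-T,T]$. On this event the integral in \eqref{Lambda} has modulus at most $2Z(t)\le2$. Hence $|\Lambda|\lesssim1$ and $|\Lambda-1|\lesssim Z+|\Delta\phi_2|/\psi_2$. Since $E|\Delta\phi_2(t)|^2\le1/n$, the bound on the expectation follows.

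It remains to show that $P(\mathcal E_n)\to1$. Assumption \ref{a:band} gives $EZ(T)\lesssim n^{-1/4}$. For the other condition, take a grid of mesh $\theta=(T/n)^{1/3}$ in $[-T,T]$. The sum of $E|\Delta\phi_2|^2$ over the grid is $O(T/(n\theta))=O(\theta^2)$. The function $\Delta\phi_2$ has Lipschitz constant at most $\hat E|W_2|+E|W_2|=O_p(1)$. Therefore
\[
\sup_{|t|\le T}|\Delta\phi_2/\phi_2|=O_p\big(\theta/\psi_2(T)\big)=O_p(n^{-1/12}).\qedhere
\]
\end{proof}

\subsection{Appendix B: Proofs of the Theorems in the Main Text}

\begin{proof}[Proof of Theorem \ref{t:H}]
Put
\begin{gather*}
L=\partial_y^j\tilde G_Y\big(a(y-Y)\big)\,\partial_x^k\tilde G_X\big(b(x-X)\big),\\
\mu(t)=E[Le^{itW^*}],\qquad \nu(t)=(\hat E-E)[Le^{itW_2}].
\end{gather*}
By \eqref{kot},
\begin{equation}\label{split}
\frac{\hat\phi_*}{\hat\phi_2}\,\hat E[Le^{itW_2}]=\mu+(\Lambda-1)\mu+\Lambda\,\frac{\phi_*}{\phi_2}\,\nu .
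\end{equation}
Integrating \eqref{split} against $(2\pi)^{-1}(-it)^le^{-itw}\phi_K(t/T)$ gives $D\hat H$.

\emph{The deterministic term.} The term $\mu$ yields $DH$ convolved with the three rescaled kernels. Their $L^1$ norms do not depend on $n$, so it suffices to bound the effect of each convolution on $DH$ separately. Now $DH$ is $u=\partial_w^lg$ for some $g\in\{f,f_y,f_x\}$, possibly integrated up to $y$, up to $x$, or both.

By Fourier inversion in the other two variables, the transform $\check u(s)$ of $u$ in $y$ alone is $O(\psi_Y(s))$, uniformly in $(x,w)$. Smoothing in $y$ changes $u$ by
\[
\frac1{2\pi}\int_{|s|\ge\xi_Ya}e^{-isy}\big(\phi_{G_Y}(s/a)-1\big)\check u(s)\,ds,
\]
which is $O(d_n)$ by \eqref{tail}. It changes $\int_{-\infty}^yu$ by the same integral with the extra bounded factor $1/(-is)$, because both expressions have the same $y$-derivative and vanish as $y\to-\infty$. Integration in $x$ costs only a constant, since the support is compact. Smoothing in $x$ is symmetric. In the same way, smoothing in $w$ changes $DH$ by $O(\int_{\xi_KT}^\infty t^l\psi_W)=O(\epsilon_{n,l})$.

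\emph{The random terms.} The transform of $\partial_y^j\partial_x^kH$ in $w$ is uniformly $O(\psi_W)$, and $\mu$ is its convolution with the kernels in $(y,x)$. Hence $\sup_{y,x}|\mu(t)|\lesssim\psi_W(t)$.

To bound $\nu$, use Fourier inversion to write, for $j=0,1,2$,
\[
\partial_y^j\tilde G_Y\big(a(y-Y)\big)=a^j\tilde G_Y^{(j)}(ay)+\frac1{2\pi}\int_{-a}^ae^{-isy}\phi_{G_Y}(s/a)\,(-is)^{j-1}(e^{isY}-1)\,ds .
\]
The first term is $O(a^j)$. The integrand is $O(a^{(j\vee1)-1})$, where for $j=0$ I use $|e^{isY}-1|\le|sY|\lesssim|s|$. Multiplying by the analogous formula in $x$ represents $L$ as
\[
L=\int c_\theta(y,x)\,\chi_\theta(Y,X)\,\Pi(d\theta),\qquad |c_\theta|\le1,\quad|\chi_\theta|\le1,
\]
for a positive measure $\Pi$ that is free of $(y,x)$ and has mass $O(a^{j\vee1}b^{k\vee1})$. Consequently
\begin{equation}\label{nu}
E\sup_{y,x}|\nu(t)|\le\int E\big|(\hat E-E)[\chi_\theta e^{itW_2}]\big|\,\Pi(d\theta)\lesssim n^{-1/2}a^{j\vee1}b^{k\vee1}.
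\end{equation}
By Lemma \ref{l:mult} and \eqref{mono}, the last two terms of \eqref{split} contribute a function whose supremum norm has expectation on $\mathcal E_n$ of order at most
\[
n^{-1/2}\big(T^{1+\gamma_*}+a^{j\vee1}b^{k\vee1}\big)\int_{-T}^T|t|^l\,\frac{\psi_W(t)}{\psi_2(t)}\,dt\lesssim v_{jkl}.
\]
Markov's inequality proves the first claim.

For the second, $\hat f_X$ is $\mu(0)+\nu(0)$ with $(j,k)=(0,1)$ and $y\to\infty$. Its bias is the effect on $p$ of smoothing in $x$, integrated over a bounded range of $w$, and so is $O(d_n)$. Its random part is $O_p(n^{-1/2}ab)=O_p(v_{010})$ by \eqref{nu}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
By \eqref{tail}, $r_n\to0$. The bounds of Theorem \ref{t:H} are uniform on $\R^3$, so they persist as $y$ or $x$ tends to infinity. Together with \eqref{dom}, they give $\zeta=O_p(r_n)$.

(i) By Lemma \ref{l:dens}, $\sigma^2\gtrsim\tau_n^2$ on $\St_{\tau_n}$, and $\sigma^2\gtrsim\tau_n^{12}$ without Assumption \ref{a:rank}. With probability tending to one, Lemma \ref{l:pert} therefore applies at every point of $\St_{\tau_n}$ and gives the claim. The choice $\tau_n=r_n^{1/24}$ gives consistency in both cases.

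(ii) Let $\tau$ be as in Assumption \ref{a:weight}, and let constants now depend on it. Consider any $(x,w)$ with $\tilde\omega(x,w)\ne0$ and any $\delta\in[\delta_l,\delta_u]$. Since $f$ is Lipschitz, there is a fixed $c_0>0$ such that $(y,x,w)\in\St_{\tau/2}$ whenever $|y-Q|\le c_0$. On $\St_{\tau/2}$, Lemma \ref{l:dens} bounds $p$, $f_X$, $\sigma$ and $F_y=f/p$ away from zero. By \eqref{rho} and $f\in C^2$, both $\rho$ and $\rho_y$ are bounded there.

Suppose that $\zeta$ is below a small constant, as it is with probability tending to one. Then $\sup_{y\in\R}|\hat F-F|\lesssim\zeta$. The continuous function $\hat F(\cdot,x,w)$ has limits $0$ and $1$, so a root $\hat Q$ exists. Every root satisfies $|F(\hat Q,x,w)-F(Q,x,w)|\lesssim\zeta$. Since $F$ is nondecreasing, with slope bounded below within $c_0$ of $Q$, this forces $|\hat Q-Q|\lesssim\zeta$. The root is unique because $\hat f>0$ on that interval. Lemma \ref{l:pert} now gives
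\[
|\hat\rho(\hat Q,x,w)-\rho(Q,x)|\lesssim\sup_{\St_{\tau/2}}|\hat\rho-\rho|+|\hat Q-Q|\lesssim\zeta .
\]
Also $|\hat p/\hat f_X-p/f_X|\lesssim\zeta$. Inserting these two bounds in \eqref{wlar} proves (ii). The same argument covers Wu's example of an estimated weight, in which $f_X$ is replaced by a constant multiple of the integral of $p$ over a fixed interval of $w$.
\end{proof}

\subsection{Appendix C: The Term $d_n$ Cannot Be Omitted}

This appendix is not used in the proofs above.

\begin{proposition}
There is a model that satisfies all of my assumptions and all of Wu's, with Wu's Assumptions 7 and 8 read on the interior of the support, in which each of \eqref{wu1} and \eqref{wu2} fails for some admissible bandwidths.
\end{proposition}

\begin{proof}
\emph{The model.} Let $S$ have density $2(1-s)$ on $[0,1]$. Its characteristic function $2(1+it-e^{it})/t^2$ has modulus $\asymp(1+|t|)^{-1}$; it has no zeros because $|1+it|>1$ for $t\ne0$. Let $W^*$ be a sum of four copies of $S$, and let $U_1,U_2$ be copies of $S-ES$. Let $\epsilon$ and $\eta$ have a $C^\infty$ distribution function $\Psi$ with $\Psi'>0$ exactly on $(1,2)$. Take all of these variables independent, and set
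\[
X=W^*+\eta,\qquad Y=X\epsilon .
\]
Then $|\phi_*|\asymp(1+|t|)^{-4}$ and $|\phi_2|\asymp(1+|t|)^{-5}$. Thus $q\in C^2$, and one may take $\gamma_*=4$. The density $f=q(w)\Psi'(x-w)\Psi'(y/x)/x$ and its derivatives in $(y,x)$ are products of $q$ with functions in $C_c^\infty(\R^3)$. Their transforms are convolutions in $t$ of $\phi_*$ with Schwartz functions, and hence are $O\big((1+|s_1|)^{-2}(1+|s_2|)^{-2}|\phi_*(t)|\big)$. All variables are bounded, $m_\epsilon=x\in[1,6]$, and $h_w=h_\eta=1$. The conditions on the model therefore hold.

Use Schwartz flat-top kernels, $T=b=n^{1/50}$ and $\tau_n=1/\log n$. Every sequence $a\to\infty$ with $a\le\log n$ is admissible, and it makes the rates in \eqref{wu1} and \eqref{wu2} $O(n^{-1/25}\log^2n)$.

\emph{The limits for fixed $a$.} Let $\Psi_s$ be $\Psi$ convolved with $sG_Y(s\,\cdot)$. Then $\|\Psi_s-\Psi\|+\|\Psi_s'-\Psi'\|=O(s^{-2})$. Moreover,
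\begin{equation}\label{fact}
\text{there is no open interval on which }\Psi_s=\Psi\text{ for all large }s.
\end{equation}
Indeed, $\Psi_s$ is real analytic, because its derivative has a compactly supported Fourier transform. If \eqref{fact} failed, the $\Psi_s$ would coincide on $\R$ for all large $s$. Their limit $\Psi$ would then be analytic, which it is not.

Hold $a$ fixed and large. The proof of Theorem \ref{t:H} shows that the estimated functions converge uniformly in probability to their targets smoothed in $y$ only. This smoothing replaces $F=\Psi(y/x)$ by $\Psi_{ax}(y/x)$ and leaves $p$ unchanged. Take $(x,w)=(7/2,2)$ and $s=ax$. For $u=y/x\in[5/4,7/4]$, formula \eqref{rho} gives
\[
\hat\rho-\rho\ \xrightarrow{\,p\,}\ -s\,\partial_s\Psi_s(u)/\Psi_s'(u).
\]
By \eqref{fact}, there are arbitrarily large $s$ for which this limit is nonzero at some such $u$. These points lie in $\St_{\tau_n}$ for large $n$.

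For the $\WLAR$, take $\delta_l=1/4$, $\delta_u\in[1/2,3/4]$, and a weight $\tilde\omega$ that is positive on a small square around $(x,w)$ and zero elsewhere. The smoothed quantile is $x\Psi_{ax}^{-1}(\delta)$, so the error at $x$ converges in probability to a positive multiple of $\partial_sJ(\delta_u,s)$, where
\[
J(\delta_u,s)=s\int_{1/4}^{\delta_u}\big(\Psi_s^{-1}(\delta)-\Psi^{-1}(\delta)\big)\,d\delta=O(1/s).
\]
Suppose that, for each $\delta_u$, this limit vanished for all large $s$. Then so would $J(\delta_u,s)$. By Baire's theorem, $J$ would vanish on one interval of values of $\delta_u$ for all large $s$, and differentiating in $\delta_u$ would contradict \eqref{fact}. Hence some $\delta_u$ gives a nonzero limit for arbitrarily large $s$.

\emph{The bandwidths.} In either case, choose $a_k\to\infty$ with nonzero limiting errors. Choose increasing $n_k$ such that, for $n\ge n_k$, we have $a_k\le\log n$ and the absolute error with $a=a_k$ exceeds $1/\log n$ with probability at least $1-1/k$. Use $a=a_k$ for $n_k\le n<n_{k+1}$. The error then exceeds $1/\log n$ with probability tending to one, so it is not $O_p(n^{-1/25}\log^2n)$.
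\end{proof}

\end{document}
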